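# Robust Path Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CTL (rCTL) and robust CTL\* (rCTL\*) grade how badly a property fails along a path. Their path quantifiers, however, are classical: one bad path counts as much as a failure on all paths. We determine the degrees to which a property can fail *across* paths. We require only that a path quantifier be monotone and invariant under stuttering refinements of the system. For Borel sets of paths in countable systems, and equally for ω-regular sets in finite systems, this leaves exactly twelve degrees and sixteen nontrivial quantifiers. The sixteen are the positive Boolean combinations of the eight path-game quantifiers of Pistore and Vardi. Adding all of them to rCTL does not change the complexity of model checking, satisfiability (over countable systems), or synthesis. For rCTL\*, we prove a dichotomy. The six quantifiers that distribute over conjunction or over disjunction leave the three complexities unchanged. Each of the other ten makes model checking EXPSPACE-complete, and satisfiability and synthesis 3EXPTIME-complete.

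## 1 Introduction

A robust specification should distinguish small violations from large ones. Tabuada and Neider [22] achieve this for LTL with five truth values, which record whether an invariant holds always, almost always, infinitely often, at least once, or never. These values come from a symmetry argument: they are what remains of a sequence of successes and failures when reordering and stuttering are ignored [2]. Nayak, Neider, Roy, and Zimmermann [19] carry this semantics over to branching time. They show that the resulting logics rCTL and rCTL\* have the same complexity as CTL and CTL\*.

A branching-time invariant $\forall\Box p$ contains two universal quantifiers, one over time and one over paths, and only the first has been made robust. Consider the running example of [19], where office workers should stay away from a robot's dock. The formula $\forall\boxdot\neg H$ gets the value $0011$ because on some path the workers keep returning. It gets the same value whether such paths are typical or can persist only by forever avoiding an available exit. This raises the question that we study:

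> What are the canonical degrees of violation of a path quantifier, and is robustness still free when they are included?

Counting paths gives no answer, since bisimulation can duplicate paths. Probabilities would have to be supplied by the designer, which robust semantics is meant to avoid. We therefore proceed axiomatically, and ask that a quantifier be monotone and unaffected by stuttering refinements of the system.

Our first result (Theorem 4) is that these two axioms determine a finite list, for Borel sets of paths in countable systems and for ω-regular sets in finite ones. There are twelve degrees and sixteen nontrivial quantifiers. Pistore and Vardi [20] showed that the quantifiers defined by alternating path games collapse to eight. Our theorem shows that their list is complete in a much wider sense: every quantifier satisfying the axioms, however it is defined, is a positive Boolean combination of those eight.

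We then determine the cost of every set $\mathcal Q$ of these quantifiers (Theorems 8 and 9). Call a quantifier *normal* if it distributes over conjunction or over disjunction. Six of the sixteen are normal, and Table 1 shows that exactly these can be added to rCTL\* for free.

| | Model checking | Satisfiability | Synthesis |
|---|---|---|---|
| rCTL [19] | PTIME | EXPTIME | EXPTIME |
| **rCTL$[\mathcal Q]$, any $\mathcal Q$** | PTIME | EXPTIME | EXPTIME |
| rCTL\* [19] | PSPACE | 2EXPTIME | 2EXPTIME |
| **rCTL\*$[\mathcal Q]$, all of $\mathcal Q$ normal** | PSPACE | 2EXPTIME | 2EXPTIME |
| **rCTL\*$[\mathcal Q]$, otherwise** | EXPSPACE | 3EXPTIME | 3EXPTIME |

*Table 1. All entries are completeness results. Satisfiability is over countable structures, and the propositions are part of the input. Two ingredients of the model checking column are known, namely (F4) and (F5) below.*

## 2 Notation and Review of Robust CTL and CTL\*

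A *frame* is a countable directed graph in which every state has a successor. A Kripke structure $M=(S,I,R,L)$ is a frame $(S,R)$ with a nonempty set $I$ of initial states and a labeling $L$. The set of infinite paths from $s$ is $\mathrm{paths}(s)$. If a finite path $v$ ends where $w$ begins, $vw$ denotes the two glued together.

The *cone* $[w]$ of a finite path $w$ is the set of its infinite extensions. The cones generate a Polish topology on $\mathrm{paths}(s)$. A set is *dense* if it meets every cone, and *nowhere dense* if every cone contains a cone that misses it. It is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager. No cone is meager, and a nonmeager Borel set is comeager in some cone [14, §8].

### 2.1 Syntax and semantics

The logics rCTL and rCTL\* have the syntax of CTL and CTL\*, with dotted temporal operators. The valuation $V$ takes the values $0000<0001<0011<0111<1111$.

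- Propositions have value $0000$ or $1111$. Conjunction and $\forall$ take minima, while disjunction and $\exists$ take maxima.
- Negation sends $1111$ to $0000$ and all other values to $1111$. An implication has value $1111$ if its premise has at most the value of its conclusion, and the value of its conclusion otherwise.
- The dotted next, eventually, and until act classically on each bit.
- The four bits of $\boxdot\varphi$ apply $\Box$, $\Diamond\Box$, $\Box\Diamond$, and $\Diamond$ to the respective bits of $\varphi$.
- The dotted weak until is classical in the first bit. In the other bits, it is the disjunction of the dotted always of its left argument and the dotted eventually of its right argument.

Given $\Phi$ and a value $b$, *model checking* asks whether $V(s,\Phi)\ge b$ for all initial states $s$ of a given finite structure. *Satisfiability* asks whether some structure has this property. *Synthesis* asks whether it holds in the computation tree of some strategy. The nodes of this tree are the nonempty finite sequences of input valuations, and the sequences of length one are initial. Each node is labeled with its last input and with the output that the strategy assigns to it.

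The *size* of a formula is its number of distinct subformulas. Its *width* is the largest size of a quantified path formula, where maximal state subformulas count as atoms.

### 2.2 Known results

We use the following facts.

- **(F1)** A CTL\* formula of size $m$ and width $\ell$ can be model checked in time $(|S|+|R|)\,m\,2^{O(\ell)}$. It translates into a symmetric alternating parity tree automaton of size $m\,2^{O(\ell)}$ [17].
- **(F2)** Such automata are complemented by dualization. For an automaton of size $m$, one can decide in time $2^{m^{O(1)}}$ whether it accepts some structure, and whether it accepts the computation tree of some strategy [16, 24].
- **(F3)** An LTL formula of size $\ell$ has a deterministic parity automaton with $2^{2^{O(\ell)}}$ states and $2^{O(\ell)}$ priorities. Its transitions are computable in space $2^{O(\ell)}$ [21].
- **(F4)** In a finite structure, an ω-regular set of paths is nonmeager if and only if it has positive probability under the uniform random walk [23]. For sets defined in LTL, this is decidable in PSPACE [9].
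- **(F5)** It is EXPSPACE-hard to decide whether an LTL formula over a given alphabet $\Sigma$ defines a dense subset of $\Sigma^\omega$, that is, a liveness property [10, 15].

## 3 Robust Path Quantifiers

### 3.1 Two axioms

An *instance* consists of a frame $M$, a state $s$, and a Borel set $X\subseteq\mathrm{paths}(s)$. We usually write just $X$. A path quantifier tells us for which instances the set $X$ is large enough.

Such a verdict should not depend on how finely the steps of the system are modeled. A *refinement* of $(M,s)$ consists of a frame $N$, a state $t$, a map $h$ from states of $N$ to states of $M$ with $h(t)=s$, and a set of *silent* edges of $N$. We require the following.

- **(R1)** If an edge $(u,v)$ is silent, then $h(u)=h(v)$. Otherwise, $(h(u),h(v))$ is an edge of $M$.
- **(R2)** No infinite path consists of silent edges only.
- **(R3)** For every state $u$ of $N$ and every successor $s'$ of $h(u)$, some sequence of silent edges followed by one non-silent edge leads from $u$ to a state $v$ with $h(v)=s'$.

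This is a functional, divergence-free form of stuttering or branching bisimulation [5, 13]. Applying $h$ and contracting silent edges maps the finite and infinite paths from $t$ to paths from $s$. We call this map $\hat h$.

**Definition.** A *path quantifier* is a class $Q$ of instances satisfying two axioms.

- *Monotonicity:* if $X\in Q$ and $X\subseteq Y$ for the same $(M,s)$, then $Y\in Q$.
- *Invariance:* $X\in Q$ if and only if $\hat h^{-1}(X)\in Q$, for every refinement.

It is *nontrivial* if it contains some but not all instances. A *finite-state* path quantifier is defined in the same way, with all frames finite and all sets ω-regular.

### 3.2 Twelve degrees

Fix an instance $X$. A cone $C$ has

- *type 0* if $C\cap X=\emptyset$,
- *type 1* if $C\cap X$ is meager and dense in $C$,
- *type 2* if $C\setminus X$ is meager and dense in $C$, and
- *type 3* if $C\subseteq X$.

Since no cone is meager, a cone has at most one type, and its subcones inherit that type. Every cone contains a typed cone. Indeed, it contains a cone in which $X$ or its complement is meager, and that meager set is either dense there or misses a subcone.

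The *degree* $\deg X$ is $\bot$ if $X$ is empty and $\top$ if $X=\mathrm{paths}(s)$. Otherwise it is the pair $(i,j)$ consisting of the least and the greatest type of a cone. We order the ten pairs $0\le i\le j\le3$ componentwise, with $\bot$ below and $\top$ above them. Complementation reverses this order and sends $(i,j)$ to $(3-j,3-i)$.

The typed cones are countably many and have dense union. Hence the types correspond to familiar notions:

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| all types are $\ge k$ | dense ($\mathsf D$) | comeager ($\mathsf{CM}$) | dense interior ($\mathsf{DI}$) |
| some type is $\ge k$ | somewhere dense ($\mathsf{SD}$) | nonmeager ($\mathsf{NM}$) | nonempty interior ($\mathsf{NI}$) |

All twelve degrees occur in the complete graph on two states, with paths starting in the only state labeled $c$. Let
$$\chi_0=\mathit{false},\qquad \chi_1=\Diamond\Box c,\qquad \chi_2=\Box\Diamond c,\qquad \chi_3=\mathit{true}.$$
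Every cone has type $k$ for $\chi_k$. Write $\langle\varphi,\psi\rangle$ for $(\bigcirc c\wedge\varphi)\vee(\bigcirc\neg c\wedge\psi)$. For $i\le j$, the formula $\langle\chi_i,\chi_j\rangle$ has degree $(i,j)$, except that $i=j=0$ gives $\bot$ and $i=j=3$ gives $\top$. The degrees $(0,0)$ and $(3,3)$ are those of $\Box c$ and $\Diamond\neg c$.

**Lemma 1.** *If $X\subseteq Y$, then $\deg X\le\deg Y$. For every refinement, $\deg\hat h^{-1}(X)=\deg X$.*

*Proof.* Every cone contains a cone that is typed for both $X$ and $Y$. There, the type for $X$ is at most the type for $Y$. Apply this inside a cone of least type for $Y$ and inside a cone of greatest type for $X$. This gives the first claim, the cases involving $\bot$ and $\top$ being immediate.

By (R2) and (R3), $\hat h$ restricts to a continuous open surjection $[w]\to[\hat h(w)]$ for every finite path $w$ from $t$. Under such a map, preimages of dense sets are dense, and preimages of open dense sets are open and dense. So preimages of meager sets are meager. Hence, if $[\hat h(w)]$ has type $k$ for $X$, then $[w]$ has type $k$ for $\hat h^{-1}(X)$.

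Every finite path from $s$ is of the form $\hat h(w)$, and every $w$ has an extension whose image has a typed cone. So the same types occur on both sides. Surjectivity handles $\bot$ and $\top$. ∎

### 3.3 The classification

Let $X$ and $X'$ be instances over $(M,s)$ and $(M',s')$. Write $X\preceq X'$ if some $(N,t)$ refines both, by maps $h$ and $h'$ with their own sets of silent edges, such that
$$\hat h^{-1}(X)\subseteq\hat h'^{-1}(X').$$
We call $N$ a *witness*. If $X\preceq X'$, then every quantifier that contains $X$ contains $X'$. Also, $X\preceq X'$ if and only if $\overline{X'}\preceq\overline X$, where the bar denotes complement.

**Lemma 2.** *We have $X\preceq X'$ in each of the following cases:*

1. *$X$ is empty or $X'$ contains all paths;*
2. *$X$ is meager and $X'$ is dense;*
3. *$X$ is nowhere dense and $X'$ is nonempty.*

*If $M,M'$ are finite and $X,X'$ are ω-regular, then there is a finite witness.*

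*Proof.* In case 1, take the synchronous product.

In case 2, cover $X$ by closed nowhere dense sets $F_0,F_1,\dots$. In case 3, let every $F_n$ be the closure of $X$. If $[w]$ meets $F_n$, an *escape step* is the first step of a shortest extension of $w$ whose cone misses $F_n$. For each finite path $w'$ from $s'$, fix a *plan* $\rho(w')\in[w']$, chosen in $X'$ whenever possible.

The states of $N$ are tuples $(w,w',n,\rho)$, and we keep those reachable from $(s,s',0,\rho(s'))$. The maps $h$ and $h'$ return the last states of $w$ and $w'$. There are three kinds of edges.

- **(E1)** Extend $w$ by any step, and extend $w'$ by the next step of $\rho$.
- **(E2)** If $[w]$ meets $F_n$, extend $w$ by an escape step and change nothing else.
- **(E3)** If $[w]$ misses $F_n$, extend both paths by any steps, increment $n$, and replace $\rho$ by the plan of the extended $w'$.

A state also records the kind of edge by which it was entered, so every edge has a unique kind.

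No edge is silent for $h$, and (E1) gives (R3). For $h'$, the (E2) edges are silent. Every sequence of them is finite, and a maximal one enables (E3). This gives (R2) and (R3).

Consider a path of $N$ with images $\pi$ and $\pi'$. In case 2, if it uses (E3) infinitely often, then $\pi$ misses every $F_n$, so $\pi\notin X$. Otherwise, $\pi'$ is the last plan, which lies in $X'$ by density. In case 3, a single use of (E3) gives $\pi\notin X$. If (E3) is never used, $\pi'$ is the first plan, which lies in $X'$. So $N$ is a witness.

For the finite version, first replace $M$ and $M'$ by the reachable parts of their products with deterministic parity automata. These are refinements without silent edges, so a witness for them is a witness for the original instances. Now $X$ and $X'$ consist of the paths whose largest recurring priority is even.

Let $K$ be the set of states of $M$ that lie in a bottom strongly connected component (SCC) and have the largest priority of that component. The set $K$ is reachable from every state, and the paths that visit it infinitely often are comeager.

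- In case 2, all priorities in $K$ are therefore odd. So no path that visits $K$ infinitely often lies in $X$.
- In case 3, no path that visits $K$ lies in $X$. Otherwise, $X$ would be dense in every cone that ends in the corresponding component.

In $M'$, fix a positional choice of successors that produces an accepting path from every state that has one. Now repeat the construction on pairs of states. Plans follow the positional choice, escape steps lead towards $K$, and (E3) is enabled when the first component lies in $K$. The verification is unchanged. ∎

**Lemma 3.** *If $\deg X\le\deg X'$, then $X\preceq X'$. For finite frames and ω-regular sets, there is a finite witness.*

*Proof.* If $\deg X=\bot$ or $\deg X'=\top$, use Lemma 2(1). Otherwise, $\deg X=(i,j)$ and $\deg X'=(i',j')$ with $i\le i'$ and $j\le j'$. If $j'=0$, then $X$ is nowhere dense and $X'$ is nonempty, so Lemma 2(3) applies. If $i=3$, it applies to the complements.

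So assume $j'\ge1$ and $i\le2$. Choose a cone $[u]$ of type $i$ for $X$ and a cone $[u']$ of type $j'$ for $X'$. For a finite path $w$, let $X_w=\{\pi\mid w\pi\in X\}$, which is an instance at the last state of $w$.

We claim that $X_w\preceq X'_{u'}$ for every $w$. All types of $X_w$ are at most $j'$, and there are three cases.

- If $j'=3$, then $X'_{u'}$ contains all paths.
- If $j'=2$, then the complement of $X'_{u'}$ is meager and the complement of $X_w$ is dense.
- If $j'=1$, then $X_w$ is meager and $X'_{u'}$ is dense.

In each case, Lemma 2 proves the claim. Dually, $X_u\preceq X'_{w'}$ for every $w'$. If $u$ or $u'$ has length zero, we are done.

Otherwise, form a finite grid whose states are the pairs $(w,w')$ of proper prefixes of $u$ and $u'$, with initial state $(s,s')$. An edge either advances $w$ along $u$ and is silent for $h'$, or advances $w'$ along $u'$ and is silent for $h$. An edge that would reach a pair with $w=u$ or $w'=u'$ leads instead to the initial state of a separate witness for $X_w\preceq X'_{w'}$.

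Conditions (R1) and (R2) are clear. To obtain (R3) for $h$ at a grid state, advance $w'$ silently to $u'$ and then apply (R3) in the witness reached. The argument for $h'$ is symmetric. Every path enters one of the attached witnesses, which gives the required inclusion. The resulting frame is finite if the attached witnesses are. ∎

**Theorem 4.** *A class of instances is a path quantifier if and only if it equals $\{X\mid\deg X\in U\}$ for an upward closed set $U$ of degrees. The same holds for finite-state path quantifiers. In both settings, there are exactly sixteen nontrivial quantifiers, and two instances belong to the same quantifiers if and only if they have the same degree.*

*Proof.* By Lemma 1, these classes are quantifiers. Conversely, by Lemma 3, a quantifier that contains $X$ contains every instance of degree at least $\deg X$.

All degrees occur in finite ω-regular instances. So the nontrivial quantifiers correspond to the nonempty antichains of degrees other than $\{\bot\}$. There are eleven singletons, five pairs, and no larger antichains; see Table 2. ∎

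| Minimal degrees | Quantifier | Minimal degrees | Quantifier |
|---|---|---|---|
| $\top$ | $\forall$ | $(2,3)$ | $\mathsf{CM}\wedge\mathsf{NI}$ |
| $(3,3)$ | $\mathsf{DI}$ | $(1,3)$ | $\mathsf D\wedge\mathsf{NI}$ |
| $(2,2)$ | $\mathsf{CM}$ | $(1,2)$ | $\mathsf D\wedge\mathsf{NM}$ |
| $(1,1)$ | $\mathsf D$ | $(1,3),(2,2)$ | $\mathsf{CM}\vee(\mathsf D\wedge\mathsf{NI})$ |
| $(0,3)$ | $\mathsf{NI}$ | $(0,3),(2,2)$ | $\mathsf{CM}\vee\mathsf{NI}$ |
| $(0,2)$ | $\mathsf{NM}$ | $(0,3),(1,2)$ | $\mathsf{NI}\vee(\mathsf D\wedge\mathsf{NM})$ |
| $(0,1)$ | $\mathsf{SD}$ | $(0,3),(1,1)$ | $\mathsf D\vee\mathsf{NI}$ |
| $(0,0)$ | $\exists$ | $(0,2),(1,1)$ | $\mathsf D\vee\mathsf{NM}$ |

*Table 2. The sixteen quantifiers. From top to bottom, the eight on the left are the path games $\mathcal A$, $\mathcal{AEA}$, $(\mathcal{AE})^\omega$, $\mathcal{AE}$, $\mathcal{EA}$, $(\mathcal{EA})^\omega$, $\mathcal{EAE}$, and $\mathcal E$ of [20]. For the two infinite games, this is the Banach–Mazur theorem.*

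**Remark.** Both axioms are needed. The property "$X$ is closed" is invariant but is not determined by the degree. The infinitely many properties "$X$ contains the cone of a path of length $k$" are monotone, and they are invariant under refinements without silent edges.

### 3.4 Normal quantifiers

From now on, all quantifiers are nontrivial. The *dual* of $Q$ is $\{X\mid\overline X\notin Q\}$. We call $Q$ *normal* if it distributes over intersections or over unions, that is, if one of the following holds for all $X$ and $Y$ over a common frame and state:
$$X\cap Y\in Q\iff X\in Q\text{ and }Y\in Q,\qquad\quad X\cup Y\in Q\iff X\in Q\text{ or }Y\in Q.$$
We say that $Q$ *detects density* if, for some $j\in\{1,2,3\}$, it contains the degree $(1,j)$ but not $(0,j)$.

**Lemma 5.** *The normal quantifiers are $\forall,\mathsf{DI},\mathsf{CM},\mathsf{NM},\mathsf{SD}$, and $\exists$. Every other quantifier detects density or has a dual that does.*

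*Proof.* The empty, the nowhere dense, and the meager sets are each closed under subsets and finite unions. So $\exists,\mathsf{SD},\mathsf{NM}$ and their duals $\forall,\mathsf{DI},\mathsf{CM}$ are normal.

Suppose that neither $Q$ nor its dual detects density. Then $Q$ is constant on each of the sets
$$\{(0,1),(1,1)\},\qquad\{(0,2),(0,3),(1,2),(1,3)\},\qquad\{(2,2),(2,3)\}.$$
By Table 2, it is one of these six.

Finally, suppose that $Q$ detects density with index $j$. It then contains $\langle\chi_1,\chi_j\rangle$ and $\langle\Diamond\Box\neg c,\chi_j\rangle$, but not their intersection $\langle\chi_0,\chi_j\rangle$. Moreover, $\langle\chi_1,\chi_j\rangle$ is the union of $\langle\chi_1,\chi_0\rangle$ and $\langle\chi_0,\chi_j\rangle$, and neither of these is in $Q$. So $Q$ is not normal, and neither is its dual. ∎

## 4 Robust CTL with Robust Path Quantifiers

### 4.1 Syntax and semantics

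Let $\mathcal Q$ be a set of quantifiers. The logics rCTL$[\mathcal Q]$ and rCTL\*$[\mathcal Q]$ allow $Q\varphi$, for $Q\in\mathcal Q$, wherever $\forall\varphi$ is allowed. We set
$$V(s,Q\varphi)=\max\bigl\{b \bigm| \{\pi\in\mathrm{paths}(s)\mid V(\pi,\varphi)\ge b\}\in Q\bigr\}.$$
For $\forall$ and $\exists$, this is the semantics of [19]. The two-valued logic CTL\*$[\mathcal Q]$ is defined in the obvious way.

**Example.** The robot structure of [19] has states $s_0,s_1,s_2$, with $H$ true only at $s_2$. The states $s_0$ and $s_1$ have self-loops, and $s_1$ is joined in both directions to $s_0$ and to $s_2$. From $s_0$, the properties $\Box\neg H$, $\Diamond\Box\neg H$, and $\Box\Diamond\neg H$ have degrees $(0,0)$, $(1,1)$, and $\top$.

Now let the workers leave for good, by adding an edge from $s_1$ to a sink without $H$. The degrees become $(0,3)$, $(3,3)$, and $\top$. The values of $\forall\boxdot\neg H$ and $\exists\boxdot\neg H$ remain $0011$ and $1111$, but the value of $\mathsf{DI}\,\boxdot\neg H$ rises from $0011$ to $0111$.

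**Lemma 6.** *For every $\mathcal Q$, the three decision problems for rCTL\*$[\mathcal Q]$ and CTL\*$[\mathcal Q]$ reduce to each other with a linear increase in size. Formulas of rCTL$[\mathcal Q]$ translate to formulas of bounded width.*

*Proof.* Nayak et al. [19] give a linear translation $t$ from rCTL\* to CTL\* such that $t(\varphi,b)$ holds exactly when $\varphi$ has value at least $b$. Extend it by $t(Q\varphi,b)=Q\,t(\varphi,b)$, which is correct by monotonicity. Each temporal operator is replaced by a bounded number of operators, which bounds the width for rCTL$[\mathcal Q]$.

Conversely, eliminate implications and dot all temporal operators. By induction, the first bit of the resulting formula is the classical truth value. ∎

### 4.2 Model checking, satisfiability, and synthesis

**Lemma 7.** *A CTL\*$[\mathcal Q]$ formula of size $m$ and width $\ell$ can be model checked in time $(|S|+|R|)\,m\,2^{2^{O(\ell)}}$, and also in exponential space. It translates into an alternating parity tree automaton of size $m\,2^{2^{O(\ell)}}$.*

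*Proof.* First let $X$ be a parity condition, and let $p_k$ and $p_{\le k}$ mark the states with priority $k$ and at most $k$. Some path satisfies $X$ if and only if
$$E=\bigvee_{k\text{ even}}\exists\Diamond\exists(\Box p_{\le k}\wedge\Box\Diamond p_k)$$
holds. Let $A$ be the negation of the same formula for odd $k$, so $A$ says that all paths satisfy $X$. Since $X$ is prefix independent, the other six basic quantifiers applied to $X$ are expressed by
$$\mathsf D=\forall\Box E,\qquad\mathsf{SD}=\exists\Diamond\forall\Box E,\qquad\mathsf{NI}=\exists\Diamond A,\qquad\mathsf{DI}=\forall\Box\exists\Diamond A,$$
$$\mathsf{NM}=\bigvee_{k\text{ even}}\exists\Diamond\forall\Box(p_{\le k}\wedge\exists\Diamond p_k),\qquad\mathsf{CM}=\forall\Box\,\mathsf{NM}.$$
To verify the formula for $\mathsf{NM}$, note that from any state one can reach a state that minimizes the largest reachable priority $k$. Such a state satisfies $\forall\Box(p_{\le k}\wedge\exists\Diamond p_k)$. From any state satisfying this formula, the paths with largest recurring priority $k$ are comeager. So $X$ is comeager in some cone if and only if such a state with even $k$ is reachable.

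By Table 2, each $Q$ applied to $X$ is therefore expressed by a CTL\* formula $\beta_Q$ of bounded width and of size polynomial in the number of priorities.

Now treat the subformulas $Q\varphi$ from the inside out. Take the automaton (F3) for $\varphi$, with maximal state subformulas as atoms. Its product with $M$ has the same tree of paths as $M$, so it suffices to evaluate $\beta_Q$ in the product. The time bound follows from (F1). On a finite product, $\beta_Q$ is a bounded nesting of reachability queries in a graph of doubly exponential size, which gives the space bound.

For the tree automaton, run the automaton (F1) for $\beta_Q$ and store the state of the word automaton alongside. Before each move, guess the truth values of the maximal state subformulas of $\varphi$. Verify each guess by starting the automaton for that subformula or its complement. ∎

**Theorem 8.** *For every $\mathcal Q$, model checking for rCTL$[\mathcal Q]$ is PTIME-complete and takes time $O((|S|+|R|)\,|\Phi|)$. Satisfiability and synthesis are EXPTIME-complete.*

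*Proof.* Apply Lemmas 6 and 7 with bounded $\ell$, and then (F2). The lower bounds hold already for rCTL [19]. ∎

## 5 Robust CTL\* with Robust Path Quantifiers

**Theorem 9.** *If every member of $\mathcal Q$ is normal, then model checking for rCTL\*$[\mathcal Q]$ is PSPACE-complete, and satisfiability and synthesis are 2EXPTIME-complete. Otherwise, model checking is EXPSPACE-complete, and satisfiability and synthesis are 3EXPTIME-complete.*

By Lemma 6, we may work with CTL\*$[\mathcal Q]$. The lower bounds in the first case hold already for rCTL\* [19]. The upper bounds in the second case follow from Lemma 7 and (F2). Lemmas 10–13 below prove the remaining four claims. Since a quantifier and its dual define each other by negation, Lemma 5 lets us restrict attention to $\mathsf{SD}$, $\mathsf{NM}$, and quantifiers that detect density.

**Profiles.** Fix an LTL formula $\varphi$ of size $\ell$. The *profile* of a path is the set of subformulas of $\varphi$ that it satisfies. Let $\Theta$ be the set of all sets of subformulas. By the expansion laws of LTL, the label of a state $x$ determines a map $f_x\colon\Theta\to\Theta$. It computes the profile of a path starting in $x$ from the profile of that path without its first state.

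For $w=x_0\cdots x_k$, let $f_w=f_{x_0}\circ\dots\circ f_{x_{k-1}}$, and let $Z(w)$ be the set of profiles of paths in $[w]$. Then $Z(w)=f_w(Z(x_k))$.

Call $w$ *stable* if $Z(w')=Z(w)$ for all extensions $w'$ of $w$. Extending $w$ can only shrink $Z(w)$, so every finite path has a stable extension. If $w$ is stable, then each profile in $Z(w)$ occurs densely in $[w]$. Moreover, every path $vw$ is then stable, because $Z(vw')=f_v(Z(w'))$.

**A density test.** Suppose that $Q$ detects density with index $j$. For a path formula $\theta$ and propositions $c,d$, put
$$\theta^Q=(\bigcirc\neg d\wedge\theta\wedge\Diamond\Box c)\vee(\bigcirc d\wedge\chi_j).$$
Assume that every state reachable from $s$ has successors with all four valuations of $c$ and $d$. For $\theta^Q$, the cones whose second state satisfies $d$ have type $j$, and the set is meager on the remaining part. Its degree is therefore $(1,j)$ if it is dense on that part, and $(0,j)$ otherwise. Hence
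$$s\models Q\theta^Q\iff\theta\wedge\Diamond\Box c\text{ is dense among the paths from }s\text{ satisfying }\bigcirc\neg d.\tag{$*$}$$

### 5.1 Model checking

**Lemma 10.** *Model checking for CTL\*$[\mathsf{SD},\mathsf{NM}]$ is in PSPACE.*

*Proof.* We label the structure from the inside out, so it suffices to treat $Q\varphi$ for an LTL formula $\varphi$. For $\mathsf{NM}$, use (F4).

For $\mathsf{SD}$, form the graph whose vertices are the pairs $(t,\sigma)$ with $\sigma\in Z(t)$. It has an edge $(t,f_t(\sigma'))\to(t',\sigma')$ for every transition $t\to t'$ and every $\sigma'\in Z(t')$. Call $(t,\sigma)$ *recurrent* if $t$ lies in a bottom SCC $B$ of $M$ and $(t,\sigma)$ reaches every vertex over $B$ that reaches it. We claim that $s\models\mathsf{SD}\,\varphi$ if and only if some $(s,\tau)$ with $\varphi\in\tau$ reaches a recurrent vertex. Vertices can be recognized by LTL model checking, so this condition is decidable in polynomial space.

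Call $(t,\sigma)$ *thick* if the paths from $t$ with profile $\sigma$ are somewhere dense. A vertex that reaches a thick vertex is thick. Let $(t,\sigma)$ be recurrent. Choose a stable path $w$ from $t$ and extend it so that it ends in $t$. The vertex $(t,f_w(\sigma))$ is thick and reaches $(t,\sigma)$. By recurrence, it is also reached from $(t,\sigma)$, so $(t,\sigma)$ is thick. This proves the "if" direction.

Conversely, let $s\models\mathsf{SD}\,\varphi$. Then a single profile $\tau\ni\varphi$ is dense in some cone $[w]$. We may assume that $w$ ends in a state $t$ of a bottom SCC $B$. Among the vertices over $B$, the recurrent ones are those in source components. So each vertex over $B$ is reached from a recurrent one, and any vertex over $B$ that reaches a recurrent one is recurrent.

Start with the path $v=t$. For each $\sigma\in Z(t)$ in turn, prepend a path in $B$ to $v$ so that the pair consisting of the first state of $v$ and $f_v(\sigma)$ becomes recurrent. Further prepending preserves this property. Finally, prepend a path from $t$. Now $(t,f_v(\sigma))$ is recurrent for all $\sigma\in Z(t)$.

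By density, $\tau\in Z(wv)$, so $\tau=f_w(f_v(\sigma))$ for some $\sigma\in Z(t)$. Thus $(s,\tau)$ reaches a recurrent vertex. ∎

**Lemma 11.** *If $Q$ detects density, then model checking for CTL\*$[Q]$ is EXPSPACE-hard.*

*Proof.* Given an LTL formula $\psi$ over $\Sigma$, take the complete graph on $\Sigma\times2^{\{c,d\}}$ and let $\theta=\bigcirc\psi$. By $(*)$, a state satisfies $Q\theta^Q$ if and only if $\psi$ is dense in $\Sigma^\omega$. Apply (F5). ∎

### 5.2 Satisfiability and synthesis

For normal quantifiers, we avoid the determinization used in Lemma 7. We mark a dense family of finite paths in the model, and replace the quantifier by an ordinary $\exists$ over the paths that pass through the marked ones.

**Lemma 12.** *Satisfiability and synthesis for CTL\*$[\mathsf{SD},\mathsf{NM}]$ are in 2EXPTIME.*

*Proof.* Let $Q\in\{\mathsf{SD},\mathsf{NM}\}$, and let $\varphi$ be an LTL formula of size $\ell$. We construct CTL\* formulas $\Gamma$ and $\Phi$ with fresh propositions, of size $2^{O(\ell)}$ and width $O(\ell)$. On every countable labeled tree, they will satisfy:

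- **(a)** some labeling with the fresh propositions makes $\Gamma$ true at the root;
- **(b)** under every such labeling, $\Phi$ and $Q\varphi$ hold at the same nodes.

This suffices. In a formula of size $m$, replace the subformulas $Q\varphi$ from the inside out, treating state subformulas as atoms, and conjoin all the formulas $\Gamma$. The result is a CTL\* formula of size $2^{O(m)}$ and width $O(m)$. Satisfiability is preserved because truth is invariant under unraveling. Realizability is preserved if the fresh propositions are declared outputs. Now (F1) and (F2) give the bound.

*Segments.* Two of the fresh propositions are $\mathit{start}$ and $\mathit{end}$. A *segment* is a path $x_0\cdots x_k$ with $k\ge1$ such that $x_0$ is its only start node and $x_k$ is an end node. The formula
$$\mathit{seg}=\mathit{start}\wedge\bigcirc\bigl(\neg\mathit{start}\;\mathbf U\;(\mathit{end}\wedge\neg\mathit{start})\bigr)$$
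says that a path begins with a segment. In both cases, $\Gamma$ has the conjunct $\Gamma_0=\forall\Box\exists\Diamond\mathit{seg}$. This ensures that, from every node, $\Diamond\mathit{seg}$ is open and dense and $\Box\Diamond\mathit{seg}$ is comeager.

For (a), we lay segments as follows. Let $A$ be a set of nodes that is closed under descendants and meets every subtree. Go through $A$ by increasing depth. At each node $y$ not yet covered, choose a path $w_y$ of positive length from $y$, and mark its first node as a start and its last node as an end. These paths partition $A$, they are exactly the segments, and $\Gamma_0$ holds. It remains to specify $A$ and the paths $w_y$.

*The quantifier $\mathsf{NM}$.* Let $\Phi=\exists(\varphi\wedge\Box\Diamond\mathit{seg})$. Let $\Gamma$ be the conjunction of $\Gamma_0$ and, for all subformulas $\psi$ of $\varphi$,
$$\forall\Box\neg\bigl(\exists(\mathit{seg}\wedge\Box\Diamond\mathit{seg}\wedge\psi)\wedge\exists(\mathit{seg}\wedge\Box\Diamond\mathit{seg}\wedge\neg\psi)\bigr).$$

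For (b), a nonmeager set meets the comeager set $\Box\Diamond\mathit{seg}$, so $\mathsf{NM}\,\varphi$ implies $\Phi$. Conversely, a path witnessing $\Phi$ has a prefix $vw$ in which $w$ is a segment. By $\Gamma$, all paths in $[vw]$ that satisfy $\Box\Diamond\mathit{seg}$ have the same profile. So $\varphi$ is comeager in $[vw]$.

For (a), let $A$ contain all nodes. At a start node $y$, choose $w_y$ such that one profile $\sigma_y$ is comeager in $[w_y]$. Cover the exceptions by closed nowhere dense sets $F_{y,0},F_{y,1},\dots\subseteq\mathrm{paths}(y)$. Then extend $w_y$ to meet the following finitely many requirements: for every start node $y'$ above or equal to $y$, and every $n$ up to the depth of $y$, no path from $y'$ through $w_y$ lies in $F_{y',n}$.

A path from $y$ that satisfies $\mathit{seg}\wedge\Box\Diamond\mathit{seg}$ begins with $w_y$ and traverses arbitrarily deep segments. It thus avoids every $F_{y,n}$ and has profile $\sigma_y$. Hence $\Gamma$ holds.

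*The quantifier $\mathsf{SD}$.* Let $\Phi=\exists(\varphi\wedge\Diamond\mathit{seg})$. Further fresh propositions encode, at each node $x$, a number $r_x\in\{0,\dots,|\Theta|\}$ and two maps $\gamma_x,g_x\colon\Theta\to\Theta$. Besides $\Gamma_0$, the formula $\Gamma$ requires the following for every node $x$ and every child $x'$ of $x$.

- **(C1)** If $r_x>0$, then $|\gamma_x(Z(x))|\ge r_x$, $r_{x'}=r_x$, and $\gamma_{x'}=\gamma_x\circ f_x$.
- **(C2)** If $x$ is a start node, then $r_x>0$ and $g_x$ is the identity. If $x'$ is not a start node, then $g_{x'}=g_x\circ f_x$.
- **(C3)** If $x$ is an end node, then $|g_x(Z(x))|\le r_x$.

The statement $\sigma\in Z(x)$ is an existential formula of width $O(\ell)$. Everything else needs only $\forall\bigcirc$ and Boolean circuits of size polynomial in $|\Theta|$. So $\Gamma$ has the promised size and width.

These conditions force every segment to be stable. Let $w$ be a segment from $y$ to $z$. By (C2), $g_z=f_w$, so (C1) and (C3) give $|Z(w)|\le r_y$. Let $w'$ be an extension of $w$ that ends in $z'$. By (C1),
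$$|Z(w')|\ge|\gamma_y(Z(w'))|=|\gamma_{z'}(Z(z'))|\ge r_y.$$
Hence $Z(w')=Z(w)$.

For (b), a somewhere dense set meets the open dense set $\Diamond\mathit{seg}$, so $\mathsf{SD}\,\varphi$ implies $\Phi$. Conversely, a path witnessing $\Phi$ has a stable prefix, and its profile is dense in the cone of that prefix.

For (a), let the *rank* of $x$ be the least value of $|Z(w)|$ over the finite paths $w$ from $x$. Since $|Z(vw)|\le|Z(w)|$, the rank does not decrease along edges. It is also bounded. So the set $A$ of nodes whose subtree has constant rank meets every subtree, and it is closed under descendants.

Let $r_x$ be the rank of $x$ for $x\in A$, and $0$ otherwise. Let $\gamma$ be the identity at the topmost nodes of $A$, and propagate it according to (C1). Then $\gamma_x(Z(x))=Z(w)$ for the path $w$ to $x$ from the topmost node of $A$ above it, so (C1) holds. Choose each $w_y$ with $|Z(w_y)|=r_y$, and define $g$ by (C2). Then (C3) holds as well. ∎

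A quantifier that detects density is harder, because it can compare any two positions of a path using a witness that is chosen afterwards.

**Lemma 13.** *If $Q$ detects density, then satisfiability and synthesis for CTL\*$[Q]$ are 3EXPTIME-hard.*

*Proof.* We use a tiling game in the style of Chlebus [8], with rows of width $W=2^{2^n}$, where $n\ge1$ is given in unary. A constructor lays infinitely many rows. Before each row except the first, an adversary announces a bit. The constructor wins if all of the following hold.

1. Horizontal neighbors are in a given relation, and each row begins and ends with tiles from given sets.
2. In the first row, the $p$-th tile lies in a given set $I_{\min(p,n+1)}$.
3. Every later row uses only tiles from the given set $T_0$ or $T_1$, according to the announced bit.
4. An accepting tile is eventually laid.
5. Vertical neighbors are in a given relation $\mathit{Ver}$.

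In the standard encoding of alternating Turing machines, a row is a configuration together with the transition taken. The bit resolves universal choices, and accepting configurations repeat forever. Since alternating doubly exponential space equals 3EXPTIME [7], deciding the winner is 3EXPTIME-hard.

*Encoding.* The inputs are $e,\#,\mathit{bit},c,d$. The outputs are an $n$-bit counter $i$, propositions $a$ and $\mathit{carry}$, and one proposition per tile. Let $\mathit{local}$ be an LTL formula stating the following.

- The counter starts at $0$ and is incremented modulo $2^n$ at each step. This cuts the path into *blocks* of length $2^n$.
- Each block carries one tile. Its values of $a$, least significant first, form its *address*. The first block has address $0$.
- $\mathit{carry}$ holds exactly when $a$ holds at all earlier positions of the current block.
- Conditions 1–4 hold. Here, rows begin at the blocks with address $0$, and the announced bit is the value of $e$ at the first position of the row.

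This formula has polynomial size, because an until locates the next block or the next row. In particular, let $\mathit{max}$ stand for $i=2^n-1$. Then $\mathit{here}(\psi)=\neg\mathit{max}\;\mathbf U\;\psi$ says that $\psi$ holds somewhere in the rest of the current block. The formula $\mathit{row}=(i=0)\wedge\neg\mathit{here}(a)$ marks the beginnings of rows.

The *parameter* of a path is the $n$-bit number whose $p$-th bit is the truth value of $\Box\Diamond(\#\wedge\bigcirc^p\mathit{bit})$, for $1\le p\le n$. All suffixes of a path have the same parameter. If all inputs are always available, then every finite path has an extension with any prescribed parameter. Let $\mathit{at}$ say that $i$ equals the parameter, and put
$$\mathit{count}=\Box\bigwedge_{v\in\{0,1\}}\Bigl(\bigl(\mathit{at}\wedge(a\oplus\mathit{carry}=v)\bigr)\Rightarrow\bigcirc\bigl(\neg\mathit{at}\;\mathbf U\;(\mathit{at}\wedge a=v)\bigr)\Bigr).$$
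If all inputs are always available and all paths satisfy $\mathit{local}\wedge\mathit{count}$, then addresses are incremented modulo $W$ from each block to the next.

It remains to enforce condition 5. A block is *marked* if its last position satisfies $\mathit{mark}=\mathit{max}\wedge\bigcirc\#$. Consider a path that starts at the beginning of a block $B$, and let $B'$ be its first marked block. Define
$$\mathit{there}(\psi)=\neg\mathit{mark}\;\mathbf U\;(\psi\wedge\mathit{here}(\mathit{mark})),$$
$$\mathit{next}=\bigcirc\bigl((\neg\mathit{row}\wedge\neg\mathit{mark})\;\mathbf U\;(\mathit{row}\wedge\bigcirc(\neg\mathit{row}\;\mathbf U\;\mathit{mark}))\bigr).$$
The first formula says that $\psi$ holds somewhere in $B'$. The second says that $B'$ lies in the row after that of $B$. Let
$$\theta=\Bigl(\mathit{next}\wedge\bigvee_{(t,t')\notin\mathit{Ver}}\bigl(t\wedge\mathit{there}(t')\bigr)\Bigr)\Rightarrow\bigl(\mathit{here}(\mathit{at}\wedge a)\oplus\mathit{there}(\mathit{at}\wedge a)\bigr).$$
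So $\theta$ says: if $B$ and $B'$ lie in consecutive rows and their tiles are incompatible, then their addresses differ at the position given by the parameter.

The specification is
$$\Xi=\forall\Box\bigwedge_{v}\exists\bigcirc v\;\wedge\;\forall(\mathit{local}\wedge\mathit{count})\;\wedge\;\forall\Box\bigl(i=0\Rightarrow Q\theta^Q\bigr),$$
where $v$ ranges over the 32 input valuations. The first conjunct makes $(*)$ applicable. Realizability implies satisfiability, so the following two implications prove both lower bounds.

*If the constructor wins, then $\Xi$ is realizable.* Output the encoding of the winning strategy, ignoring all inputs except $e$. The first two conjuncts hold.

For the third, take a finite path from the beginning of a block $B$, and extend it until some block is marked. This fixes $B'$ and the truth value of the premise of $\theta$. If the premise holds, then $B$ and $B'$ have different addresses by condition 5. In that case, choose as parameter a position where they differ. Continue the path with this parameter and with $c$ true forever. Thus $\theta\wedge\Diamond\Box c$ is dense, and $(*)$ gives $Q\theta^Q$.

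*If $\Xi$ is satisfiable, then the constructor wins.* The constructor walks through a model from an initial state and lays the tiles found there. At each step, she picks a successor in which $\#$ and $d$ are false and $e$ is the current bit of the adversary. Rows have width $W$, and conditions 1–4 hold.

Suppose that blocks $B$ and $B'$ on this walk violate condition 5. They then have the same address. Take the part of the walk from the beginning of $B$ to the end of $B'$, and append a successor that satisfies $\#$. The second state of this finite path does not satisfy $d$. On every extension, $B'$ is the first marked block, so the premise of $\theta$ is true and its conclusion is false. By $(*)$, this contradicts $Q\theta^Q$ at the beginning of $B$. ∎

This completes the proof of Theorem 9.

## 6 Related Work

The closest work is that of Pistore and Vardi [20] and of Berwanger, Grädel, and Kreutzer [4]. They define path quantifiers by games in which two players extend a path in a prescribed order, and reduce these games to eight. The latter paper also shows that winning regions for LTL conditions are definable in CTL\*, and the formulas in Lemma 7 are of that kind. Theorem 4 starts from semantic axioms and assumes neither games nor topology, beyond restricting the sets to be Borel. To our knowledge, neither this classification nor the dichotomy has appeared before.

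Comeagerness as a meaning of "almost all executions" was studied by Ben-Eliyahu and Magidor [3] and by Varacca and Völzer [23]. Carayol, Haddad, and Serre [6] and Mio, Skrzypczak, and Michalewski [18] eliminate the category path quantifier from tree automata and from monadic second-order logic. The $\mathsf{NM}$ case of Lemma 12 follows their idea of witnessing a comeager set by a dense marking of the tree. Our version uses one marking for all nodes and both polarities, which yields the 2EXPTIME bound for nested formulas. The analysis of SCCs in Lemma 10 is modeled on probabilistic LTL model checking [9].

For CTL\* with qualitative *probabilistic* quantifiers, Fournier and Gimbert [12] decide satisfiability in 3NEXPTIME ∩ co-3NEXPTIME. Measure and category differ on infinite structures, so our bounds do not transfer to their logic. Graded path quantifiers [1] count paths and therefore violate our invariance axiom.

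The hardness of deciding liveness is due to Diekert, Muscholl, and Walukiewicz [10] and to Kupferman and G. Vardi [15]. Lemma 11 transfers it to all ten non-normal quantifiers. Lemma 13 shows that these quantifiers also cost an exponential in satisfiability and synthesis, compared with CTL\* [11].

## 7 Conclusion

Symmetry leaves five degrees of satisfaction along a path. Monotonicity and stuttering invariance leave twelve across paths, for Borel properties of countable systems. All twelve can be observed in rCTL at no cost in complexity. In rCTL\*, a quantifier is free exactly when it distributes over conjunction or disjunction, and otherwise it costs one exponential in each of the three decision problems.

Like $\forall$ and $\exists$ in rCTL, our quantifiers act on each threshold of a five-valued path formula separately. A natural next question is which further quantifiers appear when several thresholds may be inspected jointly.
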